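\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Strategyproof Regression and Convex Learning\\ When Agents Can Only Hide Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study learning without payments when each of $n$ agents holds several data points, wants a small total loss on her own points, and can hide points but cannot forge or duplicate them. We show that minimizing a weighted maximum of the agents' losses, with fixed tie-breaking, is strategyproof for every nonnegative loss for which this rule is well defined. Equal weights approximate the optimal total loss within a factor $n$. For convex problems with $d$ parameters, random weights give the factor $O(d\log(1+n/d))$. We prove matching lower bounds for linear regression with the absolute loss, for all $n,d\geq 2$: no deterministic strategyproof mechanism has ratio below $n$, and every universally strategyproof randomized mechanism has ratio $\Omega(d\log(1+n/d))$.
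\end{abstract}

\section{Introduction}

In strategic learning, a principal fits one model to data reported by agents, and each agent wants the model to fit her own data. The simplest case is facility location on a line, where the model is a single number. The next case is linear regression. If every agent holds one point and the loss is the absolute error, then minimizing the total loss is strategyproof. If agents hold several points, it is not \citep{dfp}.

An agent with several points also has more ways to deviate. \cite{yc} distinguish three: she can change points (manipulation), repeat them (replication), or leave them out (hiding). They study these actions on the line. They observe that the regression mechanisms of \cite{dfp} are vulnerable to replication and those of \cite{cpps} to hiding, and they ask what strategyproof linear regression looks like under the richer actions.

Hiding has a special place among the three. A principal can prevent manipulation and replication by accepting only records that were signed and numbered at their source. No inspection of the submitted records reveals the ones that were left out. Hiding must therefore be handled by the learning rule, and the question is how much accuracy this costs.

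In this paper, we answer that question for deterministic and for universally strategyproof mechanisms. Accuracy is measured by the worst-case ratio between the total loss of the mechanism and the optimal total loss. For linear regression with the absolute loss, $n\geq2$ agents and $d\geq2$ coefficients, we prove the following.
\begin{itemize}
\item The best ratio of a deterministic mechanism that is strategyproof w.r.t.\ hiding is exactly $n$.
\item The best ratio $\rho$ of a randomized mechanism that is universally strategyproof w.r.t.\ hiding satisfies
\[
\tfrac{1}{10}\,d\ln\Big(1+\frac nd\Big)\;\leq\;\rho\;\leq\;2(d+1)\ln\Big(1+\frac{n}{d+1}\Big).
\]
\end{itemize}
The upper bounds do not depend on the number of points and assume nothing about the data. They hold for every convex learning problem with $d$ parameters and nonnegative loss in which the relevant minima are attained. Examples are least squares, the hinge loss, and logistic regression over a bounded closed convex set. For a finite hypothesis class $\cH$ with an arbitrary nonnegative loss, a similar bound holds with $\ln|\cH|$ in place of $d$. In all cases the mechanism draws weights before seeing the data and minimizes the largest weighted loss of an agent.

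We first note that no finite ratio is possible in regression if records can be duplicated or rewritten. We then prove the upper bounds. Most of the paper is devoted to the lower bounds. The difficulty is that hiding gives incentive constraints in one direction only: an agent can imitate an agent with less data, but not the reverse. We recover constraints in both directions, locally and in a limit, by a Ramsey argument. We then show that the limit rule has a dictator, and add up the damage that such dictators cause over many coordinates and scales. Our lower bounds for hiding do not cover mechanisms that are strategyproof only in expectation.

\subsection{Related Work}

\cite{dfp} introduced regression with several points per agent, with public features and private labels. They give a $3$-approximation for constant functions and for homogeneous linear functions of one variable. \cite{pt} treat the constant case as facility location. \cite{hms} introduced hiding for this problem, and \cite{yc} combined it with replication. In higher dimensions, \cite{cpps} construct strategyproof mechanisms for agents who each report one label. For that model, \cite{huang} show that the optimal deterministic and universally strategyproof ratio for the squared error is $d+1$. \cite{gt} study omission attacks on regression by firms that want to keep the best model to themselves, which is a different objective. We know of no earlier mechanism that is strategyproof w.r.t.\ hiding and has a ratio independent of the data for regression with $d\geq2$ and several points per agent.

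Hiding is an instance of partial verification \citep{gl}. Restricted misreports have been used in place of money in assignment \citep{dg} and kidney exchange \citep{afkp}. Egalitarian rules are known to have good incentives under dichotomous preferences \citep{bm}, and minimizing the largest loss of a client is a standard fairness objective in federated learning \citep{mss}. We use this objective, with unnormalized losses, for its incentives.

Several of our tools have known ancestors. Counting the constraints that determine the optimum of a convex program goes back to \cite{clarkson}; see also \cite{gw} and \cite{cc}. Random scaling is used to relate sums to large coordinates in precision sampling \citep{ako}. Lemma~\ref{lem:decisive} is a local version of the dictatorship theorem of \cite{zhou}. Its proof uses option sets, as in \cite{bp}, and preferences with thin level sets. We prove it in full because our limit rule satisfies only some of the incentive constraints.

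\section{Our Model}

\paragraph{Notations.}
Let $[k]=\{1,\dots,k\}$, let $e_1,\dots,e_d$ be the standard basis of $\R^d$, and let $\|\cdot\|$ be the Euclidean norm. For $a,b\in\R^d$, $[a,b]$ is the segment joining them. A \emph{dataset} is a finite multiset of records, possibly empty. Inclusion respects multiplicities, $D+D'$ adds multiplicities, and $N\times D$ consists of $N$ copies of $D$.

\paragraph{Learning problems.}
A learning problem has a hypothesis class $\cH$ and a loss $\ell(h,\zeta)\in[0,\infty)$ for each $h\in\cH$ and each record $\zeta$. Agent $i\in[n]$ holds a dataset $D_i$ and incurs the loss
\[
L(h,D_i)=\sum_{\zeta\in D_i}\ell(h,\zeta).
\]
For a profile $\cD=(D_1,\dots,D_n)$, the total loss is $\SC(h)=\sum_iL(h,D_i)$, and $\OPT=\inf_h\SC(h)$. A deterministic mechanism $\pi$ maps profiles to hypotheses.

In \emph{absolute-loss regression}, $\cH=\R^d$, a record is a pair $(x,y)\in\R^d\times\R$ of a feature vector and a label, and $\ell(\beta,(x,y))=|\ip{x}{\beta}-y|$. Facility location on the line is the case $d=1$, $x=1$.

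\paragraph{Strategic considerations.}
Following \cite{yc}, we consider three types of behavior.
\begin{itemize}
\item \textbf{Manipulation.} An agent changes her records. In regression this includes their features.
\item \textbf{Replication.} An agent submits extra copies of her records.
\item \textbf{Hiding.} An agent reports any $D_i'\subseteq D_i$.
\end{itemize}
Her loss is always evaluated on her true dataset.

\paragraph{Desirable properties of mechanisms.}
We use the following notions of incentives and accuracy.

\begin{definition}
A deterministic mechanism $\pi$ is \textbf{strategyproof w.r.t.\ hiding} if
\[
L(\pi(\cD),D_i)\leq L(\pi(D_i',D_{-i}),D_i)\qquad\text{for all $\cD$, $i$ and $D_i'\subseteq D_i$.}
\]
It is \textbf{group strategyproof w.r.t.\ hiding} if no nonempty coalition can hide records so that all its members are strictly better off. The definitions for the other two types of behavior are analogous.
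\end{definition}

\begin{definition}
A randomized mechanism is \textbf{universally strategyproof} if it is a distribution, independent of the reports, over deterministic strategyproof mechanisms. It is \textbf{strategyproof in expectation} if no agent can lower her expected loss by deviating.
\end{definition}

\begin{definition}
A mechanism has \textbf{ratio} at most $\rho$ if $\E[\SC(\pi(\cD))]\leq\rho\cdot\OPT$ on every profile. A deterministic mechanism is \textbf{exact} on a set of profiles if its total loss is zero on each of them that has $\OPT=0$.
\end{definition}

Minimizing the total loss is not strategyproof w.r.t.\ hiding, even on the line.

\begin{example}
Let $D_1=\{0,0,0,1,1\}$ and $D_2=\{1,1\}$. The median is $1$, and agent $1$ has loss $3$. If she hides her two points at $1$, the median becomes $0$ and her loss is $2$.
\end{example}

\section{Strategyproof Learning Mechanisms for Unauthenticated Data}

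We begin with a simple observation. If an agent can inflate the weight of her data, no approximation is possible.

\begin{theorem}\label{thm:unauth}
For absolute-loss regression with $d\geq1$ and $n\geq2$, no mechanism with a finite ratio is strategyproof in expectation w.r.t.\ replication. The same holds for manipulation of features and labels.
\end{theorem}

\begin{proof}
Let the ratio be $\rho$. Let $D_1=\{(e_1,0)\}$ and $D_2=\{(e_1,1)\}$, with all other datasets empty. Suppose agent $1$ reports $k$ copies of her record, or the single record $(ke_1,0)$. The reported profile has $\OPT\leq1$, so the output satisfies $\E|\beta_1|\leq\rho/k$. As $k$ is arbitrary, strategyproofness forces $\beta_1=0$ almost surely on the true profile. The same argument for agent $2$ forces $\beta_1=1$ almost surely, a contradiction.
\end{proof}

From now on records are \emph{authenticated}: each carries an identifier, and neither record nor identifier can be forged. The principal discards repeated identifiers, so hiding is the only remaining action. Distinct records may have equal values.

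We omit identifiers from the notation. This loses nothing in the lower bounds. A mechanism that reads identifiers induces one that does not, by numbering each agent's copies of a value $1,2,\dots$, and this numbering preserves inclusion.

\section{Strategyproof Learning Mechanisms for Authenticated Data}\label{sec:upper}

Fix a total order on $\cH$ and positive numbers $a=(a_1,\dots,a_n)$. The \emph{minimax mechanism} $\pi_a$ outputs the first minimizer, in this order, of
\begin{equation}\label{eqn:minimax}
t(h)=\max_{i\in[n]}\frac{L(h,D_i)}{a_i}.
\end{equation}
It is well defined if a first minimizer exists on every profile, as it does when $\cH$ is finite.

We call a problem \emph{convex with $d$ parameters} if $\cH\subseteq\R^d$ is closed and convex, each $\ell(\cdot,\zeta)$ is convex and continuous, and (\ref{eqn:minimax}) attains its minimum for all $a$ and $\cD$. The last condition holds if $\cH$ is compact. It also holds for linear models on $\R^d$ with the absolute, hinge or squared loss. For convex problems we order $\cH$ by Euclidean norm, with ties ordered arbitrarily. The minimizers form a closed convex set, which has a unique point of least norm, so $\pi_a$ is well defined. For the absolute loss, minimizing (\ref{eqn:minimax}) is a linear program.

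\begin{theorem}\label{thm:sp}
Whenever $\pi_a$ is well defined, it is group strategyproof w.r.t.\ hiding. With $a=(1,\dots,1)$, its ratio is at most $n$.
\end{theorem}

\begin{proof}
Suppose a coalition $S$ hides records, the output changes from $h$ to $h'$, and all members of $S$ strictly gain. Let $t$ and $t'$ be the objectives for the true and the reported profile, so that $t'\leq t$ pointwise. For $i\in S$ we have $L(h',D_i)/a_i<t(h)$. For $i\notin S$ we have
\[
L(h',D_i)/a_i\leq t'(h')\leq t'(h)\leq t(h).
\]
Since $t(h')\geq t(h)$, the maximum defining $t(h')$ is attained outside $S$, and $t(h')=t'(h')=t'(h)=t(h)$. Thus $h$ and $h'$ both minimize $t$, and both minimize $t'$. The fixed order gives $h=h'$, a contradiction.

With unit weights, $\SC(h)\leq n\,t(h)\leq n\,t(h^*)\leq n\,\SC(h^*)$ for every $h^*\in\cH$.
\end{proof}

The factor $n$ arises when all agents have a loss close to the maximum. With random weights this is unlikely.

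\begin{theorem}\label{thm:upper}
For a convex problem with $d$ parameters, let $\tau=(d+1)/n$ and draw $a_1,\dots,a_n$ independently and uniformly from $[\tau,1+\tau]$. Then $\pi_a$ is universally strategyproof w.r.t.\ hiding, and its ratio is at most
\[
2(d+1)\ln\Big(1+\frac n{d+1}\Big).
\]
\end{theorem}

\begin{proof}
Strategyproofness follows from Theorem~\ref{thm:sp}. Fix a profile. Let $h$ be the output and $t^*=t(h)$. For every $h^*\in\cH$ we have $t^*\leq\sum_iL(h^*,D_i)/a_i$, so
\begin{equation}\label{eqn:value}
\E[t^*]\leq\ln(1+1/\tau)\cdot\OPT.
\end{equation}
Let $h_i$ and $t_i$ be the output and the optimal value when $D_i$ is replaced by the empty set. They do not depend on $a_i$, and $t_i\leq t^*$. Call agent $i$ \emph{pivotal} if $L(h_i,D_i)>a_it_i$. If she is not pivotal, then $t^*=t_i$ and $h=h_i$.

\paragraph{Step 1: At most $d+1$ agents are pivotal.}
Consider the following convex subsets of $\cH\times[0,\infty)\subseteq\R^{d+1}$:
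\[
C_j=\{(h',r):L(h',D_j)\leq a_jr\},\qquad
P=\{(h',r):r<t^*,\text{ or }r=t^*\text{ and }\|h'\|<\|h\|\}.
\]
The sets $C_j$ have the common point $(h,t^*)$, while $P\cap\bigcap_jC_j=\emptyset$. By Helly's theorem, there is a set $I$ of at most $d+1$ agents with $P\cap\bigcap_{j\in I}C_j=\emptyset$.

Let $i\notin I$. Then $(h_i,t_i)\in C_j$ for all $j\in I$, so $(h_i,t_i)\notin P$. Hence $t_i=t^*$ and $\|h_i\|\geq\|h\|$. It follows that $h$ is a least-norm minimizer of the problem without $i$. So $h=h_i$, and $i$ is not pivotal.

\paragraph{Step 2: An agent with a large loss is often pivotal.}
Condition on $a_{-i}$. The values of $a_i$ for which $i$ is pivotal form an initial interval of $[\tau,1+\tau]$. Let $p$ be its length. If $i$ is pivotal, then $L(h,D_i)\leq a_it^*\leq(\tau+p)t^*$. If she is not, then $L(h,D_i)=L(h_i,D_i)\leq(\tau+p)t_i=(\tau+p)t^*$.

Moreover, $t^*$ equals the constant $t_i$ when $i$ is not pivotal, and is at least $t_i$ when she is. Therefore $p\,\E[t^*\mid a_{-i}]\leq\E[t^*\mathbf 1_{i\text{ pivotal}}\mid a_{-i}]$. Removing the conditioning gives
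\[
\E[L(h,D_i)]\leq\tau\,\E[t^*]+\E[t^*\mathbf 1_{i\text{ pivotal}}].
\]
Summing over $i$ and using Step 1, we get $\E[\SC(h)]\leq(n\tau+d+1)\,\E[t^*]$. The theorem follows from (\ref{eqn:value}).
\end{proof}

\subsection{Finite Hypothesis Classes}

For finite classes, convexity is not needed.

\begin{theorem}\label{thm:finite}
Let $\cH$ be finite, $\kappa=1+\ln|\cH|$ and $\tau=\kappa/n$. Draw $a_1,\dots,a_n$ independently and uniformly from $[\tau,1+\tau]$. For every nonnegative loss, $\pi_a$ is universally strategyproof w.r.t.\ hiding and has ratio at most $1+2\kappa\ln(1+n/\kappa)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:sp}, only the ratio needs proof. With the convention $0/0=0$, define
\[
X_j=\max_{h'\in\cH}\ \frac{\sum_{i\neq j}L(h',D_i)}{\max_{i\neq j}L(h',D_i)/a_i},
\]
which is independent of $a_j$. Fix $h'$ with numerator $c>0$. Its quotient is at least $r$ only if $a_i\geq rL(h',D_i)/c$ for all $i\neq j$. Since $\Pr[a_i\geq u]\leq e^{\tau-u}$ for all $u$, this has probability at most $e^{n\tau-r}$. A union bound and integration give $\E[X_j]\leq n\tau+\ln|\cH|+1=2\kappa$.

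Let $h$ be the output and let $h^*$ be optimal. For every $j$ we have $\SC(h)\leq t(h)(a_j+X_j)$, and for some $j$ we have $t(h)\leq t(h^*)=L(h^*,D_j)/a_j$. Hence
\[
\SC(h)\leq\sum_jL(h^*,D_j)\,(1+X_j/a_j).
\]
Taking expectations completes the proof.
\end{proof}

For example, suppose $k$ facilities are chosen among $m\geq2$ sites, and each of $n\geq2$ agents controls multiple locations. The ratio is then $O(k\log m\log n)$ for arbitrary nonnegative connection costs.

\section{Lower Bounds for Linear Regression with Authenticated Data}\label{sec:lower}

Throughout this section the problem is absolute-loss regression. For $\varepsilon>0$, let $\varepsilon D$ be obtained from $D$ by replacing each $(x,y)$ with $(\varepsilon x,\varepsilon y)$. This multiplies the loss by $\varepsilon$. We call a dataset \emph{rational} if its feature vectors are nonzero and rational. Its labels may be arbitrary.

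An agent who holds $(e_1,0)$ and $(e_1,1)$ has loss $1$ whenever $0\leq\beta_1\leq1$. In this range her preference is decided by her other records, however small their weight. We will show that some agent of this kind can move the output far against the wishes of the others.

\begin{definition}
A \textbf{frame} consists of
\begin{itemize}
\item a set $J\subseteq[d]$ with $|J|\geq2$, and a rational number $s_g>0$ for each $g\in J$;
\item a nonempty set $Q$ of agents, and for each $i\in Q$ a coordinate $g(i)\in J$, which defines her \textbf{base} $B_i=\{(e_{g(i)},0),(e_{g(i)},s_{g(i)})\}$;
\item for each agent outside $Q$, a fixed report that is either empty or $\{(e_g,0)\}$ with $g\notin J$.
\end{itemize}
\end{definition}

Within a frame, agents outside $Q$ always send their fixed reports. Define
\[
K=\{\beta:\ 0\leq\beta_g\leq s_g\text{ for }g\in J,\ \ |\beta_g|\leq1\text{ for }g\notin J\},\qquad u=\sum_{g\in J}s_ge_g.
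\]
Let $U$ be the interior of $K$, and let $Z=\{\beta\in U:\beta_g=0\text{ for }g\notin J\}$.

Every point of $K$ minimizes $L(\cdot,B_i)$. So strategyproofness w.r.t.\ hiding has the following consequence. Suppose agent $i$ reports $B_i+\varepsilon D$, the output is $h$, and some subset of her report would give an output $y\in K$. Then
\begin{equation}\label{eqn:basic}
L(h,D)\leq L(y,D).
\end{equation}

Call a deterministic mechanism \emph{$(W,\varepsilon)$-admissible} if it is strategyproof w.r.t.\ hiding, and is exact on the finitely many profiles in which each $i\in Q$ reports a subset of $B_i+\varepsilon W$.

\begin{lemma}\label{lem:push}
For every frame and $\eta>0$ there is a rational dataset $W$ with the following property. For every $\varepsilon>0$ and every $(W,\varepsilon)$-admissible mechanism, there are $i\in Q$ and $D\subseteq W$ such that the output lies in $K$ and within distance $\eta$ of $u$ whenever agent $i$ reports $B_i+\varepsilon D$ and each other $j\in Q$ reports a subset of $\{(e_{g(j)},0)\}$.
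\end{lemma}

We derive Lemma~\ref{lem:push} from the next two lemmas. A \emph{probe} is a rational dataset whose loss has a unique minimizer, and this minimizer lies in $U$. We call the minimizer the \emph{top} of the probe, and often denote a probe by its loss function $f$. Since $f$ is convex and piecewise linear, a probe with top $a$ satisfies
\begin{equation}\label{eqn:sharp}
f(\beta)\geq f(a)+c_f\|\beta-a\|\qquad\text{for some $c_f>0$ and all $\beta$.}
\end{equation}
For $a\in U$, the dataset $P_a=\{(e_g,a_g)\}_{g\in[d]}$ is a probe with top $a$.

\begin{lemma}\label{lem:decisive}
Fix a frame. Let each agent in $Q$ have a set of messages that contains all probes, and let $\psi$ map message profiles to $\R^d\cup\{\infty\}$. Suppose that
\begin{itemize}
\item[\textup{(P1)}] if $m_i$ is a probe $f$ and $y=\psi(m_i',m_{-i})\in U$ for some message $m_i'$, then $\psi(m)\neq\infty$ and $f(\psi(m))\leq f(y)$;
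\item[\textup{(P2)}] if all messages are probes with the same top $a\in Z$, then the output is $a$.
\end{itemize}
Then there is $i\in Q$ such that, whenever $\psi(m_i,m_{-i})\in Z$, we have $\psi(f,m_{-i})=a$ for every probe $f$ with top $a\in Z$.
\end{lemma}

\begin{lemma}\label{lem:duel}
Fix a frame, probes $F$ and $V$ with tops in $Z$, and $\delta>0$. There is a rational dataset $W$ with the following property. For every $\varepsilon>0$ and every $(W,\varepsilon)$-admissible mechanism, there are $i\in Q$, an integer $N\geq1$ and a dataset $D$ with $F\subseteq D\subseteq W$ such that
\begin{itemize}
\item $L(\cdot,D)/N-L(\cdot,F)$ is $\delta$-Lipschitz, and
\item if $i$ reports $B_i+\varepsilon D$ and each other $j\in Q$ reports $B_j+\varepsilon V$, then the output is within distance $\delta$ of the top of $F$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:decisive}]
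Call a probe $f$ \emph{safe at $y$} if $\{\beta:f(\beta)\leq f(y)\}\subseteq U$. For $a,b\in U$, a \emph{valley from $b$ to $a$ of width $\gamma$} is a probe $f$ with top $b$ that is safe at $a$ and for which $\{f\leq f(a)\}$ lies within distance $\gamma$ of $[a,b]$.

Valleys of every positive width exist. If $a=b$, take $P_b$. Otherwise choose an invertible matrix $A$ with $A(a-b)=e_1$, and for a positive integer $\lambda$ let
\[
\Phi(\xi)=(\lambda+1)|\xi_1|+\lambda|\xi_1-1|+\lambda\sum_{g\geq2}|\xi_g|.
\]
Its unique minimizer is $0$, and $\{\Phi\leq\Phi(e_1)\}$ lies within distance $2/\lambda$ of $[0,e_1]$. Take $f(\beta)=\Phi(A(\beta-b))$ with $\lambda$ large, and then replace $A$ by a sufficiently close rational matrix. The top stays at $b$, and the sublevel set through $a$ stays in any prescribed neighborhood of the previous one.

For a nonempty coalition $S\subseteq Q$ write $T=Q\setminus S$, and let $f^S$ mean that all members of $S$ send $f$. The \emph{option set} of $S$ against $m_T$ is
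\[
O_S(m_T)=\{\psi(m_S,m_T):m_S\text{ arbitrary}\}\cap U.
\]
We use three facts.
\begin{itemize}
\item[(a)] If $y\in O_S(m_T)$ and $f$ is safe at $y$, then $f(\psi(f^S,m_T))\leq f(y)$.
\item[(b)] If $y\in O_S(m_T)$ and all members of $S$ send probes with top $y$, then the output is $y$.
\item[(c)] $O_S(m_T)$ is closed in $U$.
\end{itemize}
For (a) and (b), start from messages that give $y$ and change them one at a time. By (P1), the output stays in $\{f\leq f(y)\}\subseteq U$ in case (a), and stays at $y$ in case (b). For (c), let options $y_k$ converge to $y\in U$. The probe $P_y$ is safe at $y_k$ for large $k$, so (a) gives $\psi(P_y^S,m_T)=y$.

For $a\in Z$, let $R_S(a)$ be the intersection of all option sets $O_S(m_T)$ that contain $a$. Such option sets exist by (P2). The set $R_S(a)$ contains $a$ and is closed in $U$. Call $S$ \emph{decisive} if $Z\subseteq R_S(a)$ for all $a\in Z$. By (P2), $Q$ is decisive. By (b), it suffices to find a decisive singleton. In Steps 1--4, both $S$ and $T$ are nonempty.

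\paragraph{Step 1: If $f$ has top $a\in Z$, is safe at $b$, and $b\in O_S(f^T)$, then $b\in R_S(a)$.}
Suppose some $O_S(m_T)$ contains $a$ but not $b$. Let $p$ be a valley from $b$ to $a$ of width $\gamma$, and let $z=\psi(p^S,m_T)$. By (a), $z$ lies in $U$ and within $\gamma$ of $[a,b]$. By (c), it lies outside a ball around $b$ that does not depend on $\gamma$. By convexity, $f<f(b)$ on $[a,b]\setminus\{b\}$. So $f(z)<f(b)$ for small $\gamma$.

Now $f$ is safe at $z$ and $z\in O_T(p^S)$, so (a) gives $f(\psi(p^S,f^T))<f(b)$. But (b) gives $\psi(p^S,f^T)=b$, a contradiction.

\paragraph{Step 2: For all $a,b\in Z$ there is $z\in[a,b]\cap R_S(a)\cap R_T(b)$.}
Let $f$ be a valley from $a$ to $b$ and $p$ a valley from $b$ to $a$, both of width $\gamma$. Put $z_\gamma=\psi(p^S,f^T)$. By (P2), $a\in O_S(f^T)$ and $b\in O_T(p^S)$. By (a), $p(z_\gamma)\leq p(a)$ and $f(z_\gamma)\leq f(b)$. So both probes are safe at $z_\gamma$, and Step 1, applied to $S$ and to $T$, gives $z_\gamma\in R_S(a)\cap R_T(b)$. Take a limit point as $\gamma\to0$.

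\paragraph{Step 3: This point $z$ lies on $[b,y]$ for every $y\in R_S(a)$.}
Suppose $z\notin[b,y]$. Choose a valley $p$ from $b$ to $y$ so thin that $p(z)>p(y)$. Since $z$ lies between $b$ and $a$, convexity gives $p\geq p(z)$ on $[a,z]$. So we can choose a valley $f$ from $a$ to $z$ so thin that $p>p(y)$ on $\{f\leq f(z)\}$.

Let $h=\psi(p^S,f^T)$. By (P2), $z\in R_T(b)\subseteq O_T(p^S)$ and $y\in R_S(a)\subseteq O_S(f^T)$. Then (a) gives both $f(h)\leq f(z)$ and $p(h)\leq p(y)$. This contradicts the choice of $f$.

\paragraph{Step 4: $S$ or $T$ is decisive.}
Let $a\in Z$ and suppose $b\in Z\setminus R_S(a)$. The point $z$ of Step 2 differs from $b$, so by Step 3 the set $R_S(a)$ lies on the line through $a$ and $b$. The set $Z\setminus R_S(a)$ is open in $Z$, and $Z$ has dimension $|J|\geq2$. Hence there are two choices of $b$ that give different lines, and $R_S(a)=\{a\}$. Thus for each $a\in Z$, either $R_S(a)\supseteq Z$ or $R_S(a)=\{a\}$. The same holds for $T$.

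Suppose neither coalition is decisive. Then $R_S(a)=\{a\}$ and $R_T(b)=\{b\}$ for some $a,b\in Z$, and Step 2 gives $a=b$. Take distinct $c,c'\in Z\setminus\{a\}$. Step 2 gives $a\in R_T(c)$ and $a\in R_S(c')$, so both of these sets contain $Z$. By (P2), it follows that $c'\in O_T(P_c^S)$ and $c\in O_S(P_{c'}^T)$. By (b), $\psi(P_c^S,P_{c'}^T)$ equals both $c'$ and $c$, a contradiction.

\paragraph{Step 5: A minimal decisive coalition is a singleton.}
Let $S$ be decisive and split it into nonempty parts $S_1,S_2$. Fix distinct $a,b\in Z$, and consider the rule $\psi'(m_S)=\psi(m_S,P_a^T)$ for the agents in $S$. It satisfies (P1). It also satisfies (P2), by (b) and because $Z\subseteq O_S(P_a^T)$. By Step 4, one part, say $S_1$, is decisive for $\psi'$. Hence
\[
\psi(P_b^{S_1},P_a^{Q\setminus S_1})=b.
\]
If $Q\setminus S_1$ were decisive for $\psi$, this output would be $a$. So by Step 4, $S_1$ is decisive for $\psi$, and $S$ is not minimal.
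\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:duel}]
We use the following Ramsey theorem, which follows from \cite{erdos}. For all positive integers $q,c$ there is $\Lambda$ such that every coloring of $[\Lambda]^q$ with $c$ colors is constant on some product of $q$ two-element sets.

Fix a metric on the compact space $\R^d\cup\{\infty\}$. The messages will be all probes and one extra message $\star$. Suppose that no $W$ has the required property.

\paragraph{Step 1: Nested datasets.}
Let $\alpha=(\cF,\gamma)$, where $\cF$ is a finite set of probes containing $F$ and $V$, and $0<\gamma\leq\delta$. Partition $\R^d\cup\{\infty\}$ into finitely many cells of diameter at most $\gamma$. A \emph{color} is a map from $(\cF\cup\{\star\})^Q$ to cells. Take $\Lambda$ from the Ramsey theorem for $q=|Q|$ and this number of colors.

Let $W_0$ be the sum of all probes in $\cF$ and of the datasets $P_a$ for their tops $a$. For $k\in[\Lambda]$ and $E\in\cF$, define
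\[
D(E,k)=W_{k-1}+N_k\times E,\qquad W_k=W_{k-1}+\sum_{E\in\cF}N_k\times E.
\]
Here the integer $N_k$ is chosen so large that $L(\cdot,W_{k-1})/N_k$ is $\gamma$-Lipschitz and each $D(E,k)$ has the same unique minimizer as $E$. The latter is possible by (\ref{eqn:sharp}). By construction,
\begin{equation}\label{eqn:nested}
V\subseteq D(E',k')\subseteq D(E,k)\qquad\text{for all $E,E'\in\cF$ and $k'<k$.}
\end{equation}

By assumption, the conclusion of the lemma fails for $W=W_\Lambda$, some $\varepsilon$ and some admissible mechanism $\pi_\alpha$. Say that agent $i$ \emph{sends $E$ at level $k$} if she reports $B_i+\varepsilon D(E,k)$. She sends $\star$, at any level, by reporting $B_i+\varepsilon V$.

Color each vector of levels in $[\Lambda]^Q$ by recording, for every message profile, the cell that contains the output of $\pi_\alpha$. We obtain levels $k_i^-<k_i^+$ such that the color is constant on $\prod_i\{k_i^-,k_i^+\}$. Let $\psi_\alpha(m)$ be the output when each $i$ sends $m_i$ at level $k_i^+$. Define $\psi_\alpha(m)$ arbitrarily if $m$ uses a probe outside $\cF$.

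Direct the indices $\alpha$ by increasing $\cF$ and decreasing $\gamma$. By Tychonoff's theorem, a subnet of $(\psi_\alpha)$ converges pointwise to a rule $\psi$. All limits below are along this subnet.

\paragraph{Step 2: $\psi$ satisfies (P1).}
Let $m_i$ be a probe $f$, and let $y=\psi(m_i',m_{-i})\in U$. Let $y_\alpha$ be the output of $\pi_\alpha$ when $i$ sends $m_i'$ at level $k_i^-$ and each other $j$ sends $m_j$ at level $k_j^+$. It lies in the same cell as $\psi_\alpha(m_i',m_{-i})$. So $y_\alpha\to y$, and eventually $y_\alpha\in K$. By (\ref{eqn:nested}) and (\ref{eqn:basic}), the point $h_\alpha=\psi_\alpha(m)$ then satisfies
\[
f(h_\alpha)\leq f(y_\alpha)+\gamma\|h_\alpha-y_\alpha\|.
\]
By (\ref{eqn:sharp}), $h_\alpha$ is eventually bounded. Passing to the limit gives (P1).

\paragraph{Step 3: $\psi$ satisfies (P2).}
Let all messages be probes in $\cF$ with top $a\in Z$. If one agent of $Q$ reports $\varepsilon P_a$ and the others in $Q$ report nothing, then $a$ is the only point with zero total loss. By exactness, $\pi_\alpha$ outputs $a$. Now enlarge the reports one at a time to those that define $\psi_\alpha(m)$. Each enlarged report has $a$ as its unique minimizer, so strategyproofness keeps the output at $a$. This proves (P2). The same argument shows that $\psi(\star,\dots,\star)$ is the top of $V$, which lies in $Z$.

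\paragraph{Step 4: The contradiction.}
By Lemma~\ref{lem:decisive}, there is an agent $i$ such that $\psi$ outputs the top of $F$ when $i$ sends $F$ and all others send $\star$. So for some $\alpha$, the output of $\psi_\alpha$ on these messages is within $\delta$ of that top. Then $i$, $N=N_{k_i^+}$ and $D=D(F,k_i^+)$ satisfy the conclusion of the lemma for $\pi_\alpha$. This contradicts the choice of $\pi_\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:push}]
Fix $g_0\in J$, and for $\beta\in\R^d$ write
\[
t=\frac{\beta_{g_0}}{s_{g_0}},\qquad w=\sum_{g\in J\setminus\{g_0\}}\Big|\frac{\beta_g}{s_g}-t\Big|+\sum_{g\notin J}|\beta_g|.
\]
Then $|t|+w$ is a norm, and $u$ is the point with $t=1$ and $w=0$. Choose an integer $\lambda\geq4$ so large that $|t-1|\leq3/\lambda$ and $w\leq1/\lambda$ imply $\|\beta-u\|\leq\eta$. The set
\[
\Gamma=\{\beta:\ 0\leq t\leq1-1/\lambda,\ \ w\leq t/\lambda\}
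\]
is contained in $K$. Put $c=1-2/\lambda$ and $c'=1-3/\lambda$. Let $F$ and $V$ be the probes, with one record for each absolute value, whose losses are
\[
f=(\lambda+1)|t-c|+\lambda|t|+2\lambda w,\qquad v=(\lambda+1)|t-c'|+\lambda|t|+\lambda w.
\]
Their tops are $cu$ and $c'u$, which lie in $Z$. We have $f-f(0)=\varphi_c(t)+2\lambda w$ and $v-v(0)=\varphi_{c'}(t)+\lambda w$, where
\[
\varphi_c(t)=\begin{cases}(2\lambda+1)|t|&\text{if }t\leq0,\\ -t&\text{if }0\leq t\leq c,\\ -c+(2\lambda+1)(t-c)&\text{if }t\geq c.\end{cases}
\]
Note that $\varphi_c(t)\geq-t$ everywhere.

Let $C=\{v\leq v(0)\}$. Its points satisfy $0\leq t\leq c'+1/(2\lambda+1)$ and $w\leq t/\lambda$. So $C$ is a compact subset of $\Gamma$ that does not contain $cu$. Choose $\delta>0$ smaller than the distance from $cu$ to $C$, and such that $\delta\|\beta\|\leq(|t|+w)/4$ for all $\beta$. Take $W$ from Lemma~\ref{lem:duel}. Given $\varepsilon$ and an admissible mechanism, take $i$ and $D$ from the same lemma.

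Let $h$ be the output when $i$ reports $B_i+\varepsilon D$ and each other $j\in Q$ reports a subset of $\{(e_{g(j)},0)\}$. Agent $i$ could hide everything except the records of $\varepsilon F$ that represent $|t|$ and $w$. All reported labels would then be zero, and the reported features would span $\R^d$. By exactness, the output would be $0\in K$. So (\ref{eqn:basic}) gives $f(h)\leq f(0)+\delta\|h\|$. With $t$ and $w$ evaluated at $h$, we obtain
\[
\varphi_c(t)+2\lambda w\leq(|t|+w)/4.
\]
This rules out $t<0$. It gives $(2\lambda-1/4)w\leq5t/4$, so $w\leq t/\lambda$. If $t>c$, it also gives $(2\lambda+3/4)(t-c)\leq5c/4$, so $t\leq c+1/\lambda$. Hence $h\in\Gamma\subseteq K$.

Suppose $t\leq c'$. Then $v(h)-v(0)=-t+\lambda w\leq0$, so $h\in C$. Enlarge the reports of the other agents $j\in Q$ to $B_j+\varepsilon V$, one at a time. Since $C\subseteq K$, inequality (\ref{eqn:basic}) keeps the output in $C$ at each step. But the final output is within $\delta$ of $cu$, a contradiction. Therefore $t>c'$, and $\|h-u\|\leq\eta$.
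\end{proof}

One application of Lemma~\ref{lem:push} settles the deterministic case.

\begin{theorem}\label{thm:det}
For absolute-loss regression with $n,d\geq2$, every deterministic mechanism that is strategyproof w.r.t.\ hiding has ratio at least $n$.
\end{theorem}

\begin{proof}
We may assume the ratio is finite, so the mechanism is exact on all profiles. Use the frame with $J=\{1,2\}$, $s_1=s_2=1$, $Q=[n]$ and $g(i)=1$ for all $i$. Fix $\eta\in(0,1)$ and a rational $\varepsilon>0$, and take $W$, $i$ and $D$ from Lemma~\ref{lem:push}.

Let agent $i$ hold $B_i+\varepsilon D$ and every other agent hold $\{(e_1,0)\}$. The output has $\beta_1\geq1-\eta$, so its total loss is at least $1+(n-1)(1-\eta)$. The point $0$ has total loss at most $1+\varepsilon L(0,W)$. Let $\varepsilon\to0$ and then $\eta\to0$.
\end{proof}

A randomized mechanism can make each agent unlikely to be the one selected by Lemma~\ref{lem:push}. We therefore let one agent take part in many frames at once. On average, she is selected among $2^r$ identical agents with probability of order $2^{-r}$, and she then causes a loss of order $d\,2^r$ times the optimum. Each scale $r$ thus contributes order $d$ to the ratio.

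\begin{theorem}\label{thm:rand}
For absolute-loss regression with $n,d\geq2$, every randomized mechanism that is universally strategyproof w.r.t.\ hiding has ratio at least $\frac1{10}\,d\ln(1+n/d)$.
\end{theorem}

\begin{proof}
Let the ratio be $\rho<\infty$. Put $q=\min(d,n)$ and $m=\lfloor\log_2(n/q)\rfloor+1$. Choose disjoint groups of agents $G_1,\dots,G_q$, each of size $2^{m-1}$. Fix $\eta\in(0,1)$ and a positive integer $M$.

\paragraph{Step 1: Contests and tests.}
A \emph{contest} is a tuple $(\mu,A_1,\dots,A_q)$, where $\mu\in[M]$, $A_g\subseteq G_g$, and each $|A_g|$ is one of $1,2,4,\dots,2^{m-1}$. A contest and a set $J\subseteq[q]$ with $|J|\geq2$ define a frame as follows. For $g\in J$, let $s_g=2^\mu/|A_g|$, and put the members of $A_g$ in $Q$ with coordinate $g$. For $g\in[q]\setminus J$, the members of $A_g$ report $\{(e_g,0)\}$. All other agents report nothing.

There are finitely many such frames. Apply Lemma~\ref{lem:push} to each with accuracy $\eta/n$, and let $W$ be the sum of the resulting datasets.

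A \emph{test} is a profile specified by a group $g$, an agent $i\in G_g$, an integer $\sigma\in\{2-m,\dots,M\}$, and sets $A_{-g}=(A_{g'})_{g'\neq g}$ as in a contest. For $g'\neq g$, each member of $A_{g'}$ holds $\{(e_{g'},0)\}$. Agent $i$ holds
\[
\{(e_g,0),(e_g,2^\sigma)\}+\varepsilon'\{(x,Y)\}+\varepsilon W,\qquad\text{where }x=\sum_{g'\neq g}|A_{g'}|\,e_{g'}\text{ and }Y=q2^M+n.
\]
All other agents hold nothing. Choose rational $\varepsilon'>0$ and then rational $\varepsilon>0$ so small that
\[
\varepsilon'Y+\varepsilon L(0,W)\leq\eta\,2^{2-m},\qquad \varepsilon L(\beta,W)\leq\varepsilon'\eta\quad\text{on the box $K$ of every frame.}
\]
Evaluating the total loss at $0$ shows that every test has $\OPT\leq(1+\eta)2^\sigma$.

\paragraph{Step 2: Winners.}
Since $\rho$ is finite, the realized deterministic mechanism is almost surely exact on any fixed finite set of profiles. So Lemma~\ref{lem:push} almost surely applies to it in all our frames.

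For each contest, start with $J=[q]$ and repeat the following $\lfloor q/2\rfloor$ times. Take the agent of smallest index who satisfies the conclusion of Lemma~\ref{lem:push} in the frame of $J$, call her a \emph{winner}, and delete her group from $J$. Every contest then has $\lfloor q/2\rfloor$ winners, from different groups. When a winner is chosen, $J$ contains at least $\lceil q/2\rceil$ groups besides her own.

\paragraph{Step 3: A winner causes a large loss.}
Let $i\in A_g$ be a winner of $(\mu,A_1,\dots,A_q)$, chosen in the frame of $J$. Consider the test $(g,i,\sigma,A_{-g})$ with $2^\sigma=2^\mu/|A_g|$. By Lemma~\ref{lem:push}, agent $i$ can hide records so that the output is a point $y\in K$ within $\eta/n$ of $u$. The coordinates of $x$ are nonnegative and sum to at most $n$, so
\[
\lceil q/2\rceil\,2^\mu-\eta\leq\ip{x}{y}\leq Y.
\]
Let $h$ be the output on the test itself. Since $y$ minimizes the loss on her base, strategyproofness gives
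\[
\varepsilon'\,|Y-\ip{x}{h}|\leq\varepsilon'\,(Y-\ip{x}{y})+\varepsilon L(y,W).
\]
Hence $\ip{x}{h}\geq\lceil q/2\rceil2^\mu-2\eta\geq(1-\eta)\lceil q/2\rceil2^\mu$. The other agents have total loss at least $\ip{x}{h}$. Therefore
\begin{equation}\label{eqn:winner}
\SC(h)/2^\sigma\geq(1-\eta)\,\lceil q/2\rceil\,|A_g|.
\end{equation}

\paragraph{Step 4: Averaging.}
Order each group uniformly at random. Let $i_g$ be the first agent of $G_g$, and let $A_g^r$ be the set of its first $2^r$ agents. Draw $r_1,\dots,r_q$ uniformly from $\{0,\dots,m-1\}$ and put $A_g=A_g^{r_g}$. All these choices are independent of each other and of the mechanism.

Let $X_{g,\sigma}$ be the total loss on the test $(g,i_g,\sigma,A_{-g})$, divided by $2^\sigma$. Then $\E[X_{g,\sigma}]\leq(1+\eta)\rho$. Let $I_{g,\mu,r}$ indicate that $i_g$ is a winner of the contest $(\mu,A_g^r,A_{-g})$, with $I_{g,\mu,r}=0$ if $\mu\notin[M]$. The largest of several distinct powers of two is at least half their sum. So (\ref{eqn:winner}) gives
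\begin{equation}\label{eqn:scales}
X_{g,\sigma}\geq\frac{1-\eta}2\,\lceil q/2\rceil\sum_{r=0}^{m-1}2^r\,I_{g,\sigma+r,r}.
\end{equation}

Fix $\mu\in[M]$. Given the realized mechanism and the sets $A_g^r$ and $A_{-g}$, the agent $i_g$ is uniform in $A_g^r$. So $\E[2^rI_{g,\mu,r}]$ is the probability that $G_g$ contains a winner of $(\mu,A_g^r,A_{-g})$. Its average over $r$ is the probability that $G_g$ contains a winner of $(\mu,A_1,\dots,A_q)$. That contest has exactly $\lfloor q/2\rfloor$ winning groups, so
\[
\sum_{g=1}^q\sum_{r=0}^{m-1}\E[2^rI_{g,\mu,r}]=m\lfloor q/2\rfloor.
\]
Now take expectations in (\ref{eqn:scales}) and sum over the $q$ groups and the $M+m-1$ values of $\sigma$. For each group, every pair $(\mu,r)$ with $\mu\in[M]$ occurs exactly once. Thus
\[
q\,(M+m-1)(1+\eta)\,\rho\geq\frac{1-\eta}2\,\lceil q/2\rceil\lfloor q/2\rfloor\,Mm.
\]
Letting $M\to\infty$ and $\eta\to0$ gives $\rho\geq\lceil q/2\rceil\lfloor q/2\rfloor\,m/(2q)\geq qm/9$.

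If $d\leq n$, then $q=d$ and $\ln(1+n/d)\leq\ln(1+2^m)\leq m\ln3$. The claim follows because $9\ln3<10$. If $n<d$, then $qm=n\geq d\ln(1+n/d)$, and the claim follows again.
\end{proof}

Combining these theorems with Theorems~\ref{thm:sp} and~\ref{thm:upper}, we obtain the optimal ratios.

\begin{corollary}\label{cor:main}
For absolute-loss regression with $n,d\geq2$, when agents can only hide records, the best ratio is exactly $n$ for deterministic strategyproof mechanisms and $\Theta(d\log(1+n/d))$ for universally strategyproof mechanisms.
\end{corollary}

The assumption $d\geq2$ matters. On the line, take the left median of the agents' left medians, each weighted by the number of points she reports. This mechanism has ratio at most $3$ \citep{dfp,pt}. By hiding, an agent lowers her weight and may move it, and neither change can pull the output toward her true median.

\subsection{Regression with an Intercept}

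Our constructions use very short feature vectors, but this is only a convenience.

\begin{corollary}
Corollary~\ref{cor:main} remains true if the last coordinate of every feature vector must equal $1$. In particular, for fitting a line to points in the plane under the absolute loss, the best ratios are $n$ for deterministic and $\Theta(\log n)$ for universally strategyproof mechanisms.
\end{corollary}

\begin{proof}
The upper bounds apply as they are. For fixed parameters, each lower bound proof uses finitely many records, which have nonzero rational features and do not depend on the mechanism. Choose a rational vector $\nu$ with $\ip{x}{\nu}\neq0$ for all these features, and a positive integer $N$ for which all $N\ip{x}{\nu}$ are integers.

Replace each record $(x,y)$ by $N|\ip{x}{\nu}|$ copies of $(x,y)/\ip{x}{\nu}$. This preserves inclusion and multiplies every loss by $N$. The new features lie on the hyperplane $\ip{\cdot}{\nu}=1$, and after a linear change of coordinates their last coordinate is $1$. So a mechanism for the restricted problem induces a mechanism on our records with the same incentive properties and no larger ratio.
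\end{proof}

\section{Future Directions}

The lower bounds of Section~\ref{sec:lower} apply to deterministic and universally strategyproof mechanisms. We do not know whether strategyproofness in expectation permits a smaller ratio under hiding. When each agent reports one label, the two notions do lead to different ratios \citep{huang}.

Our lower bounds also use the flat regions of the absolute loss. They show that Theorem~\ref{thm:upper} has the best possible order for universally strategyproof mechanisms over the class of convex problems, but a particular loss, such as the squared loss, might admit a better ratio. Finally, we have found optimal mechanisms without describing all strategyproof ones. It would be interesting to know whether every efficient regression mechanism that is strategyproof w.r.t.\ hiding is built from rules of minimax type.

\end{document}
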